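# Spectral clustering and the sparse latent space model with arbitrary degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading eigenvectors of the normalized graph Laplacian are used to cluster and to draw networks. When every expected degree is much larger than $\log n$, they estimate the eigenvectors of a population Laplacian. Most networks, however, have bounded average degree and very uneven degrees.

This paper determines what the eigenvectors estimate in that case. We study latent space models that are supercritical, have small edge probabilities and have no bottleneck. The expected degrees may be unequal, smaller than one, or unbounded, and the Laplacian is not regularized. All eigenvalues within $o(1/\log^2 n)$ of one, and their eigenspaces, have deterministic limits given by a random walk on a branching process. For bounded degrees the scale $1/\log^2 n$ cannot be enlarged.

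The limit is in general not the population Laplacian. For a large class of degree-corrected blockmodels, with any number of blocks, it is the Laplacian of the expected graph after a uniform spanning forest has been removed. As a result, the observed and population Laplacians can split the same three blocks in different ways.

## 1. Introduction

A person has a limited number of friends whatever the size of the population, and some people have far more than others. Networks of web pages, proteins and messages are similar. They are sparse, and their degrees are uneven. Analysts routinely cluster and draw these networks with the leading eigenvectors of the normalized graph Laplacian. To interpret the output, one needs to know what those eigenvectors estimate.

For dense networks they estimate the eigenvectors of the Laplacian of the expected graph. This paper shows that in sparse networks they can still converge, and that the limit is a different object.

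### 1.1. Spectral clustering

Let $W$ be the adjacency matrix of a graph $G$ on $n$ nodes, and let $D$ be the diagonal matrix of the degrees $D_i$. A sparse graph is disconnected, so we restrict
$$L=D^{-1/2}WD^{-1/2}$$
to the largest connected component $\mathcal C$. Let the columns of $X_k$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $L$. The rows of $D^{-1/2}X_k$ place the nodes in $\mathbb R^k$. Plotting these rows draws the graph. Running $k$-means on them is spectral clustering, in the normalization of Shi and Malik (2000).

### 1.2. Statistical estimation

Rohe, Chatterjee and Yu (2011) proved that under a general latent space model the eigenvectors of $L$ converge to those of a population Laplacian $\mathscr L$. Their method was to compare $L^2$ with $\mathscr L^2$. It requires nearly linear degrees, and they left realistic degree distributions as an open problem.

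The degree requirement has since been reduced to logarithmic order [Oliveira (2009), Chung and Radcliffe (2011); see Lei and Rinaldo (2015) for the adjacency matrix]. With a logarithmic amount of oversampling, eigenvalues near one are even preserved in relative error [Spielman and Srivastava (2011)].

At bounded degree, $L$ does not concentrate. Dangling trees create eigenvalues at distance of order $1/\log^2 n$ from one [Fountoulakis and Reed (2008), Benjamini, Kozma and Wormald (2014), Zhang and Rohe (2018)]. Work in this regime therefore changes the matrix. Regularization gives an error of order $d^{-1/2}$ at degree $d$, which does not vanish with $n$ [Le, Levina and Vershynin (2017)]. Nonbacktracking and Bethe Hessian matrices give eigenvectors correlated with the blocks of a blockmodel [Bordenave, Lelarge and Massoulié (2018), Dong and McKenzie (2026)].

The closest earlier result is due to Armstrong and Venkatraman (2023). They prove spectral convergence at bounded degree, with optimal rates, for the geometric graph on a homogeneous Poisson process. Their limit is a constant multiple of the Euclidean Laplacian, so it has the same eigenfunctions as the dense limit. Their argument uses Euclidean geometry and stationarity, and a general latent space model has neither.

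Section 2 proves convergence without geometry and without regularity of the degrees. It keeps the idea of studying a power of $L$, but the power is now larger than $\log^2 n$. Section 3 finds the limit in closed form for blockmodels and shows that it differs from $\mathscr L$. Section 4 discusses limitations. The proofs are in the appendices.

### 1.3. Preliminaries

In the latent space model [Hoff, Raftery and Handcock (2002)], the edges are independent given the latent vectors. We condition on those vectors. The model is then a symmetric matrix $\mathscr W\in[0,1]^{n\times n}$, with independent $W_{ij}\sim\text{Bernoulli}(\mathscr W_{ij})$ for $i<j$ and $W_{ii}=0$. The diagonal of $\mathscr W$ may be nonzero. Put
$$d_i=\sum_j\mathscr W_{ij},\qquad \mathscr D=\operatorname{diag}(d_i),\qquad \mathscr P=\mathscr D^{-1}\mathscr W,\qquad \mathscr L=\mathscr D^{-1/2}\mathscr W\mathscr D^{-1/2}.$$
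Let $\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $I-\mathscr L$, and let $\hat\gamma_1\le\hat\gamma_2\le\cdots$ be those of $I-L$.

For weights $w$, write $\|f\|_w^2=\sum_iw_if_i^2$ and $w(S)=\sum_{i\in S}w_i$. The sum in $\|\cdot\|_D$ runs over $\mathcal C$. The population and observed energies are
$$\mathcal E(f)=\sum_{i<j}\mathscr W_{ij}(f_i-f_j)^2,\qquad \mathcal E_G(f)=\sum_{i<j}W_{ij}(f_i-f_j)^2 .$$
A quadratic form and its bilinear form share a symbol. Functions on $\mathcal C$ are extended by zero.

Let $\mathcal S$ be the span of the eigenvectors of $\mathscr P$ with eigenvalue at least $1/2$, and let $\Pi$ be the projection onto $\mathcal S$ that is orthogonal for $\|\cdot\|_d$. Then
$$\mathcal E(\Pi f)\le\mathcal E(f),\qquad \|f-\Pi f\|_d^2\le2\mathcal E(f).\tag{1.1}$$

Let $\mathbb T_i$ be the random tree whose root has label $i$, and in which a node labeled $j$ has an independent $\text{Poisson}(\mathscr W_{jl})$ number of children labeled $l$. Let $q_i$ be the probability that $\mathbb T_i$ is finite, and put
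$$m_i=\sum_j\mathscr W_{ij}(1-q_iq_j).$$

Throughout, $\ell=\log n$ and $\eta=\ell^{-25}$. "With high probability" (whp) means with probability tending to one. The positive constants $c,C$ do not depend on $n$. All $o(1)$ terms are uniform over the functions and indices involved.

## 2. Convergence under the latent space model

We make two assumptions, with $c_0\in(0,1)$ fixed.

**(A1)** There is $\psi\in[c_0,1]^n$ with $\mathscr W\psi\ge(1+c_0)\psi$ entrywise.

**(A2)** The electrical network with conductances $\mathscr W$ is connected, and $\max\mathscr W_{ij}\le\eta$. Its effective resistances satisfy $\mathscr R_{ij}\le1/d_i+1/d_j+\eta$ whenever $\mathscr W_{ij}>0$.

The first assumption says that the model is supercritical everywhere. It holds if all $d_i\ge1+c_0$, and it also permits many nodes with $d_i<1$. It implies $d_i\ge c_0$.

The second assumption excludes bottlenecks. The quantity $1/d_i+1/d_j$ is the resistance of leaving $i$ and entering $j$ [von Luxburg, Radl and Hein (2014)], and the rest of the network must add little to it. By Lemma A.1, it is enough that $\max\mathscr W_{ij}=o(\eta\gamma_2)$. Neither assumption requires the degrees to be bounded or comparable.

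The first theorem says that every slowly varying function on the observed graph is close to a slowly varying function on the population network.

**Theorem 2.1.** *Assume (A1) and (A2). With high probability, every component other than $\mathcal C$ has at most $C\ell$ nodes, and there is a linear map $K:\mathbb R^{\mathcal C}\to\mathcal S$ such that, for all $u$,*
$$\mathcal E(Ku)\le C\,\mathcal E_G(u),\qquad \|u-Ku\|_D^2\le C\ell^2\,\mathcal E_G(u).\tag{2.1}$$
*Moreover, $c\gamma_j\le\hat\gamma_j\le C\gamma_j$ for every $j$ with $\gamma_j\le c\ell^{-2}$.*

The proof is in Appendix B. To state an exact limit, fix a positive sequence $\gamma_*=o(\ell^{-2})$.

**Definition.** Let $\gamma_1^\circ\le\gamma_2^\circ\le\cdots$ and $f_1,f_2,\ldots$ be the eigenvalues and orthonormal eigenvectors of a deterministic quadratic form relative to a Euclidean norm. Eigenvalues beyond the dimension are set to $\infty$. Let $\Phi_r=[f_1,\ldots,f_r]$, with rows restricted to $\mathcal C$. We say that *$L$ converges to these eigenpairs* if, for each $\delta>0$, the following hold whp for all $r\ge2$ with $\gamma_r\le\gamma_*$.

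1. $|\hat\gamma_r/\gamma_r^\circ-1|\le\delta$.
2. If $\gamma^\circ_{r+1}\ge(1+\delta)\gamma^\circ_r$, then $\|X_r-D^{1/2}\Phi_rO\|\le\delta$ in spectral norm, for some orthogonal matrix $O$.

The index $r$ may grow with $n$, and only a relative eigengap is needed.

Run a simple random walk from the root $o$ of $\mathbb T_i$, and let $\xi_T$ be the label that it occupies after $T$ steps. Define
$$\mathcal A_T(f)=\frac1{2T}\sum_i\mathbb E\big[\deg(o)\,(f_{\xi_T}-f_i)^2\big].\tag{2.2}$$

**Theorem 2.2.** *Assume (A1) and (A2). Let $T\le\ell^3$ be odd, with $T/\ell^2\to\infty$ and $T\gamma_*\to0$. Then $L$ converges to the eigenpairs of $\mathcal A_T$ relative to $\|\cdot\|_m$ on $\mathcal S$.*

The proof is in Appendix C. Such a $T$ always exists. So, although each node may have only a few edges, the spectral drawing of the graph is asymptotically deterministic.

The population Laplacian corresponds to $\mathcal A_1=\mathcal E$ relative to $\|\cdot\|_d$. It describes a walk that receives fresh neighbors at every step. The walk in (2.2) keeps its neighbors and often retraces its steps, by an amount that depends on the surrounding degrees.

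The usual dangling paths show that the scale $\ell^{-2}$ is the right one.

**Proposition 2.3.** *Assume (A1), (A2) and $\max_i d_i=O(1)$. Then whp $\hat\gamma_j\le C\ell^{-2}$ for all $j\le\sqrt n$.*

Thus $\hat\gamma_j/\gamma_j\to0$ in probability if $j\le\sqrt n$ and $\gamma_j\ell^2\to\infty$.

## 3. The degree-corrected Stochastic Blockmodel

In the model of Karrer and Newman (2011), node $i$ belongs to block $z_i\in\{1,\ldots,k\}$ and $\mathscr W_{ij}=\theta_i\theta_jB_{z_iz_j}$. We allow any $k\le n$ and any rank for $B$. In particular, every latent space model has this form with $k=n$. For blocks $a,b$ put
$$N_{ab}=\sum_{i\in a,\,j\in b}\mathscr W_{ij},\qquad v_a=\sum_bN_{ab},\qquad p_{ab}=N_{ab}/v_a .$$
Let $F_a$ be the law of $d_i$ when $i$ is drawn from block $a$ with probability $d_i/v_a$. Let $\rho(F,F')$ be the infimum of $\mathbb E\min(|x-x'|,1)$ over couplings of $x\sim F$ and $x'\sim F'$. We replace (A1) by two assumptions.

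**(B1)** All $d_i\ge c_0$, and $\int\min(x,1/c_0)\,dF_a(x)\ge1+c_0$ for all $a$. The laws $F_a$, over all $a$ and $n$, form a tight family.

**(B2)** $\sum_bp_{ab}\,\rho(F_a,F_b)\le\eta$ for all $a$.

Assumption (B1) permits heavy tails. It implies (A1), with constant $c_0^2$ and $\psi_i=\min(c_0d_i,1)$. Assumption (B2) says that blocks joined by many edges have similar degree distributions. It places no restriction on the spread of degrees inside a block, or on the difference between weakly linked blocks.

Let $\mathrm{GW}(F)$ be the Galton–Watson tree whose offspring law is Poisson with a random mean drawn from $F$. Let $q(F)$ be its extinction probability. Let $R_F\in(0,\infty]$ be the resistance from its root to infinity when every edge has unit resistance. With independent trees, define
$$\chi(F,F')=\mathbb E\,\frac1{1+R_F+R'_{F'}},\qquad N^*_{ab}=\chi(F_a,F_b)\,N_{ab},\qquad v_a^*=\big(1-q(F_a)^2\big)v_a.\tag{3.1}$$

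**Theorem 3.1.** *Assume (A2), (B1) and (B2). Then $L$ converges to the eigenpairs of the $k\times k$ problem*
$$\sum_bN^*_{ab}(f_a-f_b)=\gamma\,v_a^*f_a,\qquad a=1,\ldots,k.\tag{3.2}$$
*Here $\sum_av_a^*f_a^2=1$, and $f$ is extended to the nodes as a function constant on blocks.*

The proof is in Appendix D.

The factor $\chi$ has a simple meaning. Join the roots of the two trees by an edge. By Kirchhoff's formula, $1/(1+R+R')$ is the probability that this edge is absent from the wired uniform spanning forest [Lyons and Peres (2016), Chapter 10]. The population Laplacian is built from the expected numbers of edges. The true limit is built from the expected numbers of edges *outside a spanning forest*.

When $F$ is a point mass at $d$, the factor is elementary. On an infinite unimodular graph, the root has expected degree two in the wired forest [Aldous and Lyons (2007), Section 7]. With $q<1$ solving $q=e^{-d(1-q)}$, this gives
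$$\chi(d,d)=1-q^2-2(1-q)/d.\tag{3.3}$$
This is about $0.16$ at $d=2$ and $0.51$ at $d=4$, and it tends to one as $d$ grows. The ratio $\chi(d,d)/(1-q^2)$ is the speed of the walk on the tree, found by Lyons, Pemantle and Peres (1995).

If all blocks have the same degree distribution, the corrections in (3.1) only rescale the eigenvalues. Otherwise they can move the eigenvectors.

**Example (a different bisection).** Take three blocks of equal size and $\theta_i=1$. Let $B_{13}=0$ and $B_{12}=B_{23}=\ell^{-26}/n$. Choose the diagonal of $B$ so that the expected degrees are $d$, $3$ and $3$, with $1<d<3$ fixed. The assumptions of Theorem 3.1 hold.

Both (3.2) and the population problem are eigenproblems on a path with three nodes. Their eigenvalues are simple, with ratios that do not depend on $n$, and the second eigenvector has opposite signs at the two ends. For each end $a\in\{1,3\}$, equation (3.2) reads
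$$f_2=f_a\,(1-\gamma v_a^*/N^*_{a2}).$$
So block 2 takes the sign of the end with the smaller ratio $v^*_a/N^*_{a2}$. The same rule, without stars, holds in the population, where that end is block 1.

Now let $d$ be close to one, and write $q$ and $R$ for the tree of block 1. Then
$$\chi(d,3)\le(1-q)\,\mathbb E[(1+R)^{-1}\mid\text{survival}].$$
The conditional expectation tends to zero as $d\downarrow1$, because a surviving node has exactly one surviving child with probability tending to one. Hence the starred ratio is smaller at block 3.

The population Laplacian therefore splits the blocks as $\{1,2\},\{3\}$. With high probability, the signs of the second eigenvector of $L$ split them as $\{1\},\{2,3\}$, apart from $o(n)$ nodes of $\mathcal C$.

**Example (drawing a latent geometry).** Draw latent positions independently from a Lipschitz density $\varrho$ on the $s$-dimensional torus. Join points within distance $h$ with probability $\bar d/(n\omega_sh^s)$, where $\omega_s$ is the volume of the unit ball. Suppose that $\bar d\min\varrho>1$, $h\le\ell^{-26}$ and $nh^s\ge\ell^{52}$.

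With high probability, a node at $x$ has expected degree $d(x)+o(\eta)$, where $d(x)=\bar d\varrho(x)$. So (B1) and (B2) hold with $k=n$, and Appendix D checks (A2). The drawing converges to that of the network whose edges near $x$ are reweighted by (3.3) at $d=d(x)$, with node masses $d(1-q^2)$. The dense limit [García Trillos et al. (2020)] has neither correction.

The bias concerns the positions of the blocks relative to each other. When $k$ population eigenvalues are near one, the blocks themselves are still found. Apply $K$ to the columns of $D^{-1/2}X_k$. The result is constant on blocks; call its rows $\mu_1,\ldots,\mu_k$. In the manner of Rohe, Chatterjee and Yu, call $i\in\mathcal C$ *misclustered* if its $k$-means centroid is at least as close to some $\mu_b$ with $b\ne z_i$ as it is to $\mu_{z_i}$.

**Theorem 3.2.** *Suppose that the blockmodel satisfies (A1), (A2) and $\gamma_k=o(\ell^{-2})$. Then whp the optimum of $k$-means misclusters at most $Ck\,\ell^2\gamma_k\max_av_a$ nodes.*

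For blocks of comparable size and bounded average degree, the bound is $o(n)$. The blocks may have polylogarithmic size.

## 4. Discussion

Sparsity does not prevent the leading eigenvectors of the normalized Laplacian from converging, but it changes their limit. Edges in low-degree parts of the network count for less, because a spanning forest uses most of them. This bias does not shrink with $n$.

The results have three limitations. First, they concern structure whose eigenvalues are within $o(1/\log^2n)$ of one. Proposition 2.3 shows that a restriction of this order is necessary for the unregularized Laplacian at bounded degree. Second, the exponent in $\eta$ has not been optimized, and no rates are given. Third, the closed form (3.1) uses (B2). Without it, Theorem 2.2 still identifies the limit, but we have no simpler expression than (2.2).

## Appendix A. Concentration and the branching process

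Assumptions (A1) and (A2) are in force throughout the appendices, and $n$ is large.

**Lemma A.1.** *For $f\in\mathcal S$, we have $f_i^2\le C\eta\|f\|_d^2$ for all $i$, and $(f_i-f_j)^2\le C\eta\,\mathcal E(f)$ whenever $\mathscr W_{ij}>0$. Also, given (A1), the condition $\max\mathscr W_{ij}=o(\eta\gamma_2)$ implies (A2).*

*Proof.* Let $(\lambda_r,\phi_r)$ be the eigenpairs of $\mathscr P$, orthonormal for $\|\cdot\|_d$. We have
$$\sum_r\lambda_r^2\phi_r(i)^2=\sum_j\mathscr P_{ij}^2/d_j\le C\max\mathscr W .$$
Define
$$\kappa_{ij}=\sum_{r\ge2}\frac{\lambda_r^2}{1-\lambda_r}\big(\phi_r(i)-\phi_r(j)\big)^2=\sup_f\frac{(\mathscr Pf(i)-\mathscr Pf(j))^2}{\mathcal E(f)}.$$
Since $(1-\lambda)^{-1}=1+\lambda+\lambda^2/(1-\lambda)$, for $i\ne j$,
$$\mathscr R_{ij}=1/d_i+1/d_j+O(\max\mathscr W)+\kappa_{ij}.\tag{A.1}$$
Thus (A2) gives $\kappa_{ij}\le C\eta$. Both bounds on $f$ follow from Cauchy–Schwarz, because $\lambda_r\ge1/2$ on $\mathcal S$. The last claim follows from (A.1) and $\kappa_{ij}\le C\max\mathscr W/\gamma_2$. ∎

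Call $d(S)$ the *weight* of a set $S$ of nodes. Note that $|S|\le d(S)/c_0$.

**Lemma A.2.** *There are $\beta_0,c>0$ with the following property. Delete each edge of $G$ independently with probability $\beta\in[0,\beta_0]$. Let $S$ be the union of the components that meet a fixed nonempty set. Then, for $x\ge0$,*
$$\mathbb P(x\le d(S)\le\ell^7)\le e^{-c(1+x)}.$$
*The probability that $\mathbb T_i$ is finite with weight at least $x$ obeys the same bound. In particular, $q_i\le e^{-c}$ and $c'd_i\le m_i\le d_i$ for a constant $c'>0$.*

*Proof.* Explore $S$ by processing one discovered node at a time. Stop if more than $\ell^7/c_0$ nodes have been discovered. Suppose that processing $i$ reveals the set $S'$ of new nodes. For small constants $\zeta$ and $\beta_0$, conditionally on the past,
$$\mathbb E\,e^{\zeta\psi_i-\zeta\psi(S')}\le\exp\Big\{\zeta\psi_i-\zeta(1-\zeta)(1-\beta_0)\big[(\mathscr W\psi)_i-\eta\ell^7/c_0\big]\Big\}\le e^{-cd_i}.$$
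The last step uses $\psi_i\le(\mathscr W\psi)_i/(1+c_0)$ and $(\mathscr W\psi)_i\ge c_0d_i$. Therefore
$$\exp\{c\,d(\text{processed nodes})-\zeta\psi(\text{discovered but unprocessed nodes})\}$$
is a supermartingale. It starts at no more than $e^{-\zeta c_0}$, and it equals $e^{cd(S)}$ if the exploration finishes. This proves the bound. The same argument applies to the tree, with no stopping. ∎

We use two matrix inequalities. The first is the matrix Chernoff bound [Tropp (2012)]. A sum of independent positive semidefinite matrices of size at most $n$ and norm at most $b$, whose mean is $\preceq I$, has norm at least $x\ge e$ with probability at most $n(e/x)^{x/b}$.

The second is Theorem 4.2 of Paulin, Mackey and Tropp (2016). Let $\mathcal X$ be a symmetric matrix function of independent variables, and let $\mathcal X^{(e)}$ result from resampling variable $e$. Put $V_0=\frac12\sum_e\mathbb E'(\mathcal X-\mathcal X^{(e)})^2$, where $\mathbb E'$ averages over the resampling. Then, for integers $p\ge1$,
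$$\mathbb E\operatorname{tr}(\mathcal X-\mathbb E\mathcal X)^{2p}\le(4p-2)^p\,\mathbb E\operatorname{tr}V_0^p .$$

Our variables will be $H_e\sim\text{Bernoulli}(\varepsilon\mathscr W_e)$, one for each pair $e$ of distinct nodes, with $\varepsilon\in(0,1]$ constant. Resampling flips $H_e$ with probability at most $c_e=H_e+\mathscr W_e$. Let $\mathcal X^e$ be the value after a flip, and take $p=\lceil\ell\rceil$. For matrices of size at most $n$, Markov's inequality gives, whp,
$$\|\mathcal X-\mathbb E\mathcal X\|^2\le C\ell\,(\mathbb E\|V\|^p)^{1/p},\qquad V=\sum_ec_e(\mathcal X-\mathcal X^e)^2.\tag{A.2}$$
For positive semidefinite $Q_x$ and real $a_x$, Cauchy–Schwarz gives
$$\Big(\sum_xa_xQ_x\Big)^2\preceq\Big(\sum_x|a_x|\,\|Q_x\|\Big)\sum_x|a_x|Q_x.\tag{A.3}$$
Let $D_*$ be the largest of the ratios $(1+\deg_Hi)/d_i$ and their reciprocals. Scalar Chernoff bounds give $\mathbb P(D_*>x)\le Cne^{-cx}$. Hence $D_*$ has $L^{3p}$ norm at most $C\ell$.

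Complete $H$ to a symmetric matrix, with either $H_{ii}=0$ for all $i$ or $H_{ii}=d_i$ for all $i$. Let $h_i$ be its row sums. For $x=(x_0,\ldots,x_T)$ define
$$\pi_H(x)=\prod_{0\le t<T}H_{x_tx_{t+1}}\Big/\prod_{0<t<T}h_{x_t},$$
with $0/0=0$. This is the stationary measure on walks. The walks with $(x_t,x_{t+1})=(a,b)$ have total mass $H_{ab}$. Given that step, the rest consists of independent random walks started from $a$ and $b$.

**Lemma A.3.** *Let $Q$, $Q_{ij}=Q_{ji}$ and $Q_x$ be deterministic nonnegative quadratic forms on a space of dimension at most $n$. Suppose that, for all steps and walks that can occur,*
$$Q_{ij}\le\kappa Q,\qquad\sum_{i,j}\mathbb E(H_{ij})Q_{ij}\le Q,\qquad Q_x\le\sum_{t<T}Q_{x_tx_{t+1}},$$
*where $\kappa\le1/\ell$. Then whp the form $\mathcal X=\sum_x\pi_H(x)Q_x$ satisfies $|\mathcal X-\mathbb E\mathcal X|\le CT^2\ell\sqrt\kappa\,Q$.*

*Proof.* Factor out the kernel of $Q$ and choose coordinates with $Q=I$. By the matrix Chernoff bound, $\Lambda=\|\sum H_{ij}Q_{ij}\|$ has $L^{2p}$ norm at most $C$.

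Let $\Delta_e(x)$ be the absolute change in $\pi_H(x)$ when $e$ is flipped. A flip changes the transition law only at an endpoint $i$ of $e$, and there by at most $1/h_i$ in total variation. Couple the walks before and after the flip. For $\{a,b\}\ne e$ this gives
$$\sum_{x:(x_t,x_{t+1})=(a,b)}\Delta_e(x)\le2\sum_{x:(x_t,x_{t+1})=(a,b)}\pi_H(x)\sum_{0<r<T}\frac{\mathbf 1\{x_r\in e\}}{h_{x_r}}.$$
For $\{a,b\}=e$, the left side equals one.

The walks with $x_r=i$ have mass $h_i$. Summing over $(a,b)$ therefore gives $\sum_x\Delta_e(x)\le CT$. Next, $\sum_{e\ni i}c_e\le CD_*h_i$ whenever $h_i>0$. Summing over $e$ therefore gives
$$\sum_ec_e\sum_x\Delta_e(x)Q_x\preceq CT^2D_*(1+\Lambda)I.$$
Since $\|Q_x\|\le T\kappa$, inequality (A.3) yields $\|V\|\le CT^4\kappa D_*(1+\Lambda)$. Now apply (A.2). ∎

Let $M=\lceil C_0\ell\rceil$, where $C_0$ is a large constant fixed in Appendix B. Let $\mathcal B$ be the union of the components of $G$ of weight at least $M$. With $P=D^{-1}W$, and ignoring isolated nodes, put
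$$\hat{\mathcal A}_T(f)=\frac1Tf^{\mathsf T}D(I-P^T)f=\frac1{2T}\sum_x\pi_W(x)(f_{x_T}-f_{x_0})^2 .$$

**Lemma A.4.** *Let $T\le\ell^3$ be odd. With high probability, for all $f\in\mathcal S$,*

*(a) $\mathcal E_G(f)\le2\mathcal E(f)$;*

*(b) $\sum_{i\in\mathcal B}D_if_i^2=(1+o(1))\|f\|_m^2$;*

*(c) $|\hat{\mathcal A}_T(f)-\mathcal A_T(f)|\le C\ell^{-5}\mathcal E(f)$.*

*In addition, for all $f\in\mathbb R^n$ and $1\le t\le T$,*

*(d) $\mathcal A_t(f)\le2\mathcal E(f)$, and $\mathcal E(f)/(3T)\le\mathcal A_T(f)\le2\|f\|_d^2/T$.*

*Proof.* Apply Lemma A.3 on $\mathcal S$ with $H=W$, $Q=\mathcal E$ and $Q_{ij}=\frac12(f_i-f_j)^2$. By Lemma A.1 we may take $\kappa=C\eta$. Walks of length one give (a). Walks of length $T$ give $|\hat{\mathcal A}_T-\mathbb E\hat{\mathcal A}_T|\le C\ell^{-5}\mathcal E$.

*Comparison with the tree.* Let $\bar\pi$ be the measure on label sequences implicit in (2.2). Consider a walk that covers a finite tree $\tau$, taken up to isomorphism, together with a labeling $\xi$ of $\tau$. Let $n_y$ count its visits to $y$ at times $0<t<T$. By the Mecke formula for Poisson variables, this labeled walk contributes
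$$\prod_{yy'\in\tau}\mathscr W_{\xi_y\xi_{y'}}\prod_{y\in\tau}\mathbb E\big[(\deg_\tau y+\text{Poisson}(d_{\xi_y}))^{-n_y}\big]\tag{A.4}$$
to $\bar\pi$. For any $t<T$, the same expression results from the following *edge construction*. Choose $(i,j)$ with weight $\mathscr W_{ij}$ and join the roots of independent trees $\mathbb T_i$ and $\mathbb T_j$. Use the joining edge as step $t$. Run independent walks of lengths $t$ and $T-t-1$ from its two ends. Thus, for $i\ne j$, both $\bar\pi$ and $\mathbb E\pi_W$ give mass $\mathscr W_{ij}$ to $\{(x_t,x_{t+1})=(i,j)\}$.

Let $\pi'$ be defined by (A.4) with $\mathscr W'=-\log(1-\mathscr W)$, taken entrywise, in place of $\mathscr W$, keeping only injective labelings. In the edge construction, a newly visited node repeats an earlier label with probability at most $CT\eta$. So $\pi'$ gives the same event mass at least $(1-CT^2\eta)\mathscr W_{ij}$.

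Both $\bar\pi$ and $\mathbb E\pi_W$ are at least $(1-CT^2\eta)\pi'$. For $\bar\pi$, this follows from $(1-\eta)\mathscr W'\le\mathscr W\le\mathscr W'$. For $\mathbb E\pi_W$, restrict to the event that the visited nodes span no edges beyond those of $\tau$. Their remaining degrees are then independent, and $\text{Bernoulli}(\mathscr W_{ij})$ is stochastically smaller than $\text{Poisson}(\mathscr W'_{ij})$.

Hence $|\bar\pi-\mathbb E\pi_W|$ gives the event mass at most $CT^2\eta\mathscr W_{ij}$. Since $(f_{x_T}-f_{x_0})^2\le T\sum_t(f_{x_{t+1}}-f_{x_t})^2$,
$$|\mathcal A_T(f)-\mathbb E\hat{\mathcal A}_T(f)|\le CT^3\eta\,\mathcal E(f)\qquad\text{for all }f\in\mathbb R^n.$$
This proves (c), and the bound holds for all shorter lengths as well.

For $\lambda\in[-1,1]$ we have $1-\lambda^t\le t(1-\lambda)$, and $1-\lambda^T\ge(1-\lambda)/2$ because $T$ is odd. Thus $\hat{\mathcal A}_t\le\mathcal E_G\le2T\hat{\mathcal A}_T$. Taking expectations gives the first two bounds in (d). The third holds because both endpoint marginals of $\bar\pi$ equal $d$.

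*Proof of (b).* Put $w_i=D_i\mathbf 1\{i\in\mathcal B\}$, and let $w_i^e$ be its value after flipping $e$. A flip changes membership in $\mathcal B$ only on at most two sets of weight less than $M$. So $\sum_i|w_i-w_i^e|\le CMD_*$.

We claim that $\sum_ec_e|w_i-w_i^e|\le CMD_*^2d_i$ for each $i$. If $d_i\ge M$, then $i\in\mathcal B$ always, and the claim is immediate. Suppose that $d_i<M$.

- If $i\notin\mathcal B$, a flip that changes $w_i$ must touch the component of $i$.
- If $i\in\mathcal B$, fix a subtree containing $i$ with at most $CM$ nodes and weight at least $M$. A flip that changes $w_i$ must touch $i$ or remove an edge of this subtree.

In both cases the relevant $c_e$ sum to at most $CMD_*$, and each change is at most $D_*d_i$. This proves the claim.

Apply (A.2) and (A.3) to $\sum w_if_i^2$ on $(\mathcal S,\|\cdot\|_d)$. By Lemma A.1, $\|V\|\le C\eta M^2D_*^3$, so the deviation is $o(1)$.

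Finally, given the edge $ij$, explore its component until the discovered weight reaches $M$. This exploration can be coupled with that of $\mathbb T_i$ and $\mathbb T_j$, with failure probability $O(M^2\eta)$. By Lemma A.2, $\mathbb P(i\in\mathcal B\mid W_{ij}=1)=1-q_iq_j+o(1)$. Hence $\mathbb Ew_i=(1+o(1))m_i$. ∎

## Appendix B. Proof of Theorem 2.1

We use sprinkling [Ajtai, Komlós and Szemerédi (1982)]. Write $G=G_0\cup G_1$, where $G_0$ and $G_1$ are independent graphs with independent edges, and $G_1$ has edge probabilities $\varepsilon\mathscr W_{ij}$. Let $\partial S$, $\partial_0S$ and $\partial_1S$ be the numbers of edges leaving $S$ in $G$, $G_0$ and $G_1$. In this appendix, $w_i=d_i+\deg_{G_0}i$.

Say that $S$ is *rooted at* $S_0$ if $S_0\subset S$ and every component of $G[S]$ meets $S_0$. The next lemma is a form of anchored expansion. Its change-of-measure argument follows the idea of Pete's appendix to Chen and Peres (2004).

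**Lemma B.1.** *There are constants $\varepsilon,\alpha>0$ such that, for every nonempty $S_0$ and $x\ge0$, the following hold with probability at least $1-Ce^{-cx}$. Every $S$ rooted at $S_0$ has $D(S)\le C(d(S)+x)$. Every such $S$ with $x\le d(S)\le\ell^7$ has $\partial_0S>\alpha w(S)$.*

*Proof.* Take $c$ from Lemma A.2. Choose $\beta>0$, and then $\alpha'>0$, so that $(1-\beta)^{1/c_0}\beta^{\alpha'}\ge e^{-c/2}$. Suppose that a rooted $S$ has $y\le d(S)\le\min(y+1,\ell^7)$ and $\partial S\le\alpha'd(S)$. With conditional probability at least $e^{-c(y+1)/2}$, the deletion in Lemma A.2 keeps a spanning forest of $S$ and removes all its boundary edges. By that lemma, such an $S$ exists with probability at most $e^{-c(y+1)/2}$. Sum over $y=x,x+1,\ldots$.

Next, sum over all forests whose set of roots is $S_0$, writing $S$ for the node set:
$$\sum_{\text{forests}}e^{-d(S)}\prod_{e\in\text{forest}}\mathscr W_e\le1.$$
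This holds because the terms are probabilities of distinct outcomes of the branching process started from $S_0$.

Condition on the presence of one such forest in $G$. By the Chernoff bound, the number of other edges touching $S$ exceeds $3d(S)+x$ with probability at most $e^{-d(S)-x}$. For small $\varepsilon$, $\partial_1S$ exceeds $\alpha'd(S)/2$ with probability at most $e^{-2d(S)}$. A union bound over forests shows that, outside an event of probability $2e^{-x}$, the first never happens, and the second never happens with $d(S)\ge x$.

For $x\le d(S)\le\ell^7$ we now have $\partial_0S\ge\partial S-\partial_1S>\alpha'd(S)/2$ and $w(S)\le Cd(S)$. ∎

Take $x=M$ and a union bound over single roots. If $C_0$ is large, then whp every connected set $S$ in $G$ satisfies
$$D(S)\le C(d(S)+M),\qquad\text{and}\qquad\partial_0S>\alpha w(S)\ \text{ if }M\le d(S)\le\ell^7.\tag{B.1}$$
In particular, $D_i\le C\ell d_i$ for all $i$.

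Adapting Virág (2000), call $S$ an *island* if it is connected in $G_0$, $d(S)<M$ and $\partial_0S\le\alpha w(S)$. Choose, as a function of $G_0$, a maximal set $\mathcal I$ such that all components of $G_0[\mathcal I]$ are islands. From now on, "the islands" are these components. Let $U$ be the complement of $\mathcal I$.

**Lemma B.2.** *With high probability:*

*(i) every $S\subset U$ with $w(S)\le\ell^5$ sends at least $\alpha w(S)$ edges of $G_0$ to $U\setminus S$;*

*(ii) $\mathscr P(i,U):=\sum_{a\in U}\mathscr P_{ia}\ge c$ for every $i$;*

*(iii) every component of $G[\mathcal I]$ has weight less than $M$, and $U\subset\mathcal B$.*

*Proof.* (i) It is enough to treat nonempty $S$ that are connected in $G_0$. If the claim fails, let $S'$ be the union of $S$ and the islands adjacent to it in $G_0$. Then $d(S')\le\ell^5(1+M)\le\ell^7$ and $\partial_0S'\le\alpha w(S')$. By (B.1), $d(S')<M$. So $S'$ is an island, which contradicts maximality.

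(ii) Fix $S_0$ with $M\le|S_0|\le2M$. If $S_0\subset\mathcal I$, the union of the islands meeting $S_0$ violates Lemma B.1 with $x=c_0M$. So $\mathbb P(S_0\subset\mathcal I)\le Ce^{-cM}$. Now draw $2M$ independent nodes from row $i$ of $\mathscr P$. Fewer than $M$ are distinct with probability at most $4^M(CM\eta)^M$. Hence $\mathbb E\,\mathscr P(i,\mathcal I)^{2M}\le Ce^{-cM}$. Markov's inequality gives
$$\mathbb P\big(\mathscr P(i,\mathcal I)\ge e^{-c/4}\big)\le Ce^{-cM/2}.$$
Take a union bound over $i$, with $C_0$ large.

(iii) A heavier component would contain a union of islands, connected in $G$, with weight between $M$ and $2M$. This violates (B.1). If $S$ is a component of $G$ with $d(S)<M$, then $w(S)\le CM$, and (i) applied to $S\cap U$ shows that this set is empty. ∎

Condition on $G_0$, and assume (i), (ii) and $w_i\le C\ell d_i$. For $u\in\mathbb R^U$, let $\mathcal E_0(u)$ be the energy in $G_0[U]$, and put
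$$\|u\|_U^2=\sum_{a\in U}d_au_a^2,\qquad\mathcal F(u)=\sum_{a,b\in U}d_a(\mathscr P+\mathscr P^3)_{ab}(u_a-u_b)^2 .$$

**Step 1: the map $K$.** Define $\bar u_i=\sum_{a\in U}\mathscr P_{ia}u_a/\mathscr P(i,U)$ and $g=Ku=\Pi\bar u$. By (ii) and Jensen's inequality, $\mathcal E(\bar u)+\|u-\bar u\|_U^2\le C\mathcal F(u)$. With (1.1),
$$\mathcal E(g)+\|u-g\|_U^2\le C\mathcal F(u).\tag{B.2}$$
The main task is to bound $\mathcal F$ by $\mathcal E_G$.

**Step 2: smoothing on $G_0$.** We construct $s\in\mathbb R^U$, linear in $u$, with
$$\|u-s\|_U^2\le C\mathcal E_0(u),\qquad\max_{a\in U}(s_a-g_a)^2\le C\ell^{-3}\mathcal F(u).\tag{B.3}$$
Let $P_0$ be the Markov chain on $U$ that moves from $a$ along each edge of $G_0[U]$ with probability $1/(2w_a)$, and otherwise stays. It is reversible for $w$, with spectrum in $[0,1]$.

Let $h\ge0$ satisfy $\sum w_ah_a=1$. The support $S$ of $(h-\ell^{-5})_+$ has $w(S)\le\ell^5$. By (i) and Cheeger's inequality,
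$$\mathcal E_0(h)\ge c\|(h-\ell^{-5})_+\|_w^2\ge c(\|h\|_w^2-2\ell^{-5}).$$
For $P_1=(I+P_0)/2$ we have $\|P_1h\|_w^2\le\|h\|_w^2-\mathcal E_0(h)/4$. Iterating, $\|P_1^t(\mathbf 1_a/w_a)\|_w^2\le3\ell^{-5}$ for some $t\le C\log\ell$ and all $a$.

For a small constant $\beta$, define the polynomial $\varphi(x)=\mathbb P(\text{Binomial}(t,1-x)\le\beta t)$, and put $s=\varphi(P_0)u$. On $[0,1]$, Markov's inequality gives
$$0\le1-\varphi(x)\le(1-x)/\beta,\qquad0\le\varphi(x)\le2^{\beta t}\Big(\frac{1+x}2\Big)^t.$$
The first bound proves the first half of (B.3).

Row $a$ of $\varphi(P_0)$ is a signed measure $\mu$ of total mass one, supported within $t$ steps of $a$. If $\beta$ is small enough,
$$\sum_b\mu_b^2/w_b\le3\cdot4^{\beta t}\ell^{-5}\le3\ell^{-4},\qquad\sum_b|\mu_b|\le\sum_{j\le\beta t}\binom tj2^j\le\ell .$$
Write $s_a-g_a=\sum_b\mu_b(u_b-g_b)+\sum_b\mu_b(g_b-g_a)$. By Cauchy–Schwarz and $w\le C\ell d$, the square of the first sum is at most $C\ell^{-3}\|u-g\|_U^2$. By Lemma A.1, the square of the second is at most $C\ell^2t^2\eta\,\mathcal E(g)$. With (B.2), this proves (B.3).

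**Step 3: sprinkling.** Let $H$ be the adjacency matrix of $G_1$, with $H_{ii}=d_i$. Define
$$\mathcal X(u)=\frac15\sum_{a,b\in U}\sum_{i,j}\pi_H(a,a,i,j,b,b)\,(s_a-s_b)^2 .$$
Apply Lemma A.3 with $T=5$ and $Q=C(\mathcal F+\mathcal E_0)$. Take $Q_{ij}=(g_i-g_j)^2$ for $i\ne j$, $Q_{aa}=(s_a-g_a)^2$ for $a\in U$, and $Q_{ii}=0$ otherwise. By (B.2), (B.3) and Lemma A.1, the hypotheses hold with $\kappa=C\ell^{-3}$. So whp
$$|\mathcal X-\mathbb E\mathcal X|\le o(1)(\mathcal F+\mathcal E_0).$$

Given that the edges of a particular walk are present, each $h_y$ has mean at most $Cd_y$. Jensen's inequality therefore gives
$$\mathbb E\pi_H(a,a,i,j,b,b)\ge c\,d_a\mathscr P_{ai}\mathscr P_{ij}\mathscr P_{jb},\qquad\mathbb E\pi_H(a,a,a,a,b,b)\ge c\,d_a\mathscr P_{ab}.$$
These bounds remain valid for repeated edges and loops, which only increase the expected numerator. Thus $\mathbb E\mathcal X(u)\ge c\mathcal F(s)$.

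Now let $u$ be defined on $\mathcal B$. Expand $s_a-s_b$ along the walk, through the values of $u$. The walks with a given step have mass equal to the corresponding entry of $H$, so
$$\mathcal X(u)\le C\|u-s\|_U^2+C\mathcal E_G(u)\le C\mathcal E_G(u).$$
Also $\mathcal F(u)\le2\mathcal F(s)+C\|u-s\|_U^2$. Together these give $\mathcal F(u)\le C\mathcal E_G(u)+o(1)\mathcal F(u)$. By (B.2),
$$\mathcal E(g)+\|u-g\|_U^2\le C\mathcal E_G(u).\tag{B.4}$$

**Step 4: from $U$ to the largest component.** Apply (B.4) to the indicator of a component in $\mathcal B$. Then $g$ is constant, so the indicator is constant on $U$. By (iii), every component in $\mathcal B$ meets $U$. Hence $\mathcal B$ is connected. By (ii) it has at least $c/\eta$ nodes, so $\mathcal B=\mathcal C$.

Each component $S$ of $G[\mathcal I]$ inside $\mathcal C$ has a neighbor $a\in U$. Both $|S|$ and $D(S)$ are at most $C\ell$. Summing along paths to $a$ gives, for any $h$,
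$$\sum_{i\in S}D_ih_i^2\le C\ell h_a^2+C\ell^2\sum_{ij\in G,\ i\in S}(h_i-h_j)^2 .$$
Each $a$ serves at most $D_a\le C\ell d_a$ components. Hence $\|h\|_D^2\le C\ell^2(\|h\|_U^2+\mathcal E_G(h))$. Take $h=u-g$ and use (B.4) and Lemma A.4(a). This proves (2.1).

The bound $\hat\gamma_j\le C\gamma_j$ follows from Lemma A.4(a),(b) and the min–max principle. If $\gamma_j\le c\ell^{-2}$ with $c$ small, then (2.1) gives $\|Ku\|_D\ge\|u\|_D/2$ on the column span of $D^{-1/2}X_j$. On the image of this span, $\mathcal E\le C\hat\gamma_j\|\cdot\|_d^2$. Hence $\gamma_j\le C\hat\gamma_j$. ∎

## Appendix C. Proof of Theorem 2.2

The next lemma compares spectra through a pair of approximately inverse maps, as in Burago, Ivanov and Kurylev (2014). Its last step is the argument behind the Davis–Kahan theorem.

Let $T$ be as in Theorem 2.2, and put $\bar\gamma=(\gamma_*/T)^{1/2}$. Then $\gamma_*=o(\bar\gamma)$ and $\bar\gamma=o(1/T)$. Call a vector *slow* for a form if it lies in the span of the eigenvectors with eigenvalue at most $\bar\gamma$.

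**Lemma C.1.** *Let $\mathcal S\subset\mathcal H\subset\mathbb R^n$, where the subspace $\mathcal H$ carries a deterministic Euclidean norm $\|\cdot\|_\circ$ and form $\mathcal E^\circ$. Suppose that, on $\mathcal H$,*
$$\|f\|_\circ=(1+o(1))\|f\|_m,\qquad\mathcal A_T(f)+\|f-\Pi f\|_d^2\le C\mathcal E^\circ(f),\qquad\mathcal E^\circ(f)\le C\mathcal E(f).\tag{C.1}$$
*Suppose also that, for slow $f$ and all $g\in\mathcal S$,*
$$|\mathcal A_T(f,g)-\mathcal E^\circ(f,g)|\le o(1)\sqrt{\mathcal E^\circ(f)\,\mathcal E(g)}.\tag{C.2}$$
*Then $L$ converges to the eigenpairs of $\mathcal E^\circ$.*

Theorem 2.2 is the case $\mathcal H=\mathcal S$ and $\mathcal E^\circ=\mathcal A_T$, by Lemma A.4(d).

*Proof.* Work on the events of Theorem 2.1 and Lemma A.4. Let $A^\circ$ be the operator of $\mathcal E^\circ$, and let $A=(I-P^T)/T$ on $(\mathbb R^{\mathcal C},\|\cdot\|_D)$. Then $A$ is the function $x\mapsto(1-(1-x)^T)/T$ of $I-P$. This function is increasing, and it equals $(1+o(1))x$ whenever its argument or its value is $o(1/T)$. So it suffices to compare $A$ with $A^\circ$.

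Let $Jf$ be the restriction of $\Pi f$ to $\mathcal C$. Let $f$ be slow for $A^\circ$, let $u$ be slow for $A$, and put $g=Ku$. Then $\mathcal E_G(u)\le2\hat{\mathcal A}_T(u)$. By (C.1) and (2.1), $\|f-\Pi f\|_\circ=o(\|f\|_\circ)$ and $\|u-Jg\|_D=o(\|u\|_D)$. By Lemma A.4(b), the maps $J$ and $K$ therefore preserve the norms of slow vectors up to a factor $1+o(1)$, and
$$\langle Jf,u\rangle_D=\langle f,Ku\rangle_\circ+o(\|f\|_\circ\|u\|_D).\tag{C.3}$$

By Lemma A.4(d), $\mathcal E(f)\le CT\mathcal E^\circ(f)$ and $\mathcal A_T(f-\Pi f)\le C\mathcal E^\circ(f)/T$. With Lemma A.4(c) and (2.1), this gives
$$\hat{\mathcal A}_T(Jf)\le\hat{\mathcal A}_T(\Pi f)\le C\mathcal E^\circ(f),\qquad\mathcal E^\circ(Ku)\le C\hat{\mathcal A}_T(u).\tag{C.4}$$

The reason for taking a high power of $P$ is the bound
$$\hat{\mathcal A}_T(u-g)\le\frac2T\|u-g\|_D^2+\frac{C\ell^2}T\mathcal E_G(g)\le\frac{C\ell^2}T\mathcal E_G(u)=o(\hat{\mathcal A}_T(u)).$$
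The second term accounts for the small components. Each has size and total degree at most $C\ell$, and on each we may subtract a constant from $g$.

We may now replace $u$ by $g$ in $\hat{\mathcal A}_T(Jf,u)=\hat{\mathcal A}_T(\Pi f,u)$. Then replace $\hat{\mathcal A}_T$ by $\mathcal A_T$, replace $\Pi f$ by $f$, and apply (C.2). The result is
$$|\hat{\mathcal A}_T(Jf,u)-\mathcal E^\circ(f,Ku)|\le o(1)\sqrt{\mathcal E^\circ(f)\,\hat{\mathcal A}_T(u)}.\tag{C.5}$$

Let $E$ and $E^\circ$ denote the spectral projections of $A$ and $A^\circ$. Fix $\delta\in(0,1)$ and a large constant $\tau$. For $0<\gamma=O(\gamma_*)$ put
$$Z=E\big((1+\delta)\gamma,\tau\gamma\big]\,J\,E^\circ[0,\gamma].$$
For unit vectors $u$ and $f$ in the ranges of these two projections, (C.3) and (C.5) give
$$\langle u,(AZ-ZA^\circ)f\rangle_D=\hat{\mathcal A}_T(Jf,u)-\langle JA^\circ f,u\rangle_D=o(\gamma).$$
But $\|AZ\|\ge(1+\delta)\gamma\|Z\|$ and $\|ZA^\circ\|\le\gamma\|Z\|$. So $\|Z\|=o(1)$. By (C.4), $\|E(\tau\gamma,\infty)JE^\circ[0,\gamma]\|^2\le C/\tau$. Let $\tau$ grow, and repeat the argument with the two spaces exchanged. Uniformly in $\gamma$,
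$$\big\|E\big((1+\delta)\gamma,\infty\big)JE^\circ[0,\gamma]\big\|\to0,\qquad\big\|E^\circ\big((1+\delta)\gamma,\infty\big)KE[0,\gamma]\big\|\to0.\tag{C.6}$$

By (C.1) and min–max, $\gamma_r^\circ\le C\gamma_*$ whenever $\gamma_r\le\gamma_*$. Since $J$ and $K$ nearly preserve norms, counting dimensions in (C.6) shows that the $r$th eigenvalues of $A$ and $A^\circ$ have ratio $1+o(1)$.

Suppose that $\gamma^\circ_{r+1}\ge(1+\delta)\gamma_r^\circ$. The same count shows that $A$ has exactly $r$ eigenvalues up to $(1+\delta/3)\gamma_r^\circ$. By (C.6), $J$ maps every unit vector in the span of $f_1,\ldots,f_r$ to within $o(1)$ of the corresponding eigenspace. For such a vector, $\|f-\Pi f\|_D^2\le C\ell\|f-\Pi f\|_d^2=o(1)$.

So $D^{1/2}\Phi_r$ is within $o(1)$ of $X_r$ times an $r\times r$ matrix whose singular values are $1+o(1)$. Take $O$ to be the transpose of the orthogonal factor in its polar decomposition. ∎

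*Proof of Proposition 2.3.* Let $r=\lfloor c_1\ell\rfloor$ with $c_1$ small. Call $i\in\mathcal B$ a *tip* if it has degree one and begins a path whose next $r-1$ nodes have degree two. Each step of the exploration from $i$ finds exactly one new node with probability at least $c$. By the supermartingale in Lemma A.2, the exploration then reaches weight $M$ with probability at least $c$. So the expected number of tips is at least $nc^{r+1}\ge n^{3/4}$.

The paths of distinct tips are disjoint and nonadjacent, since otherwise their component would have weight less than $M$. Flipping one pair therefore changes the number of tips by $O(\ell)$. By the Efron–Stein inequality, its variance is $O(n\ell^2)$. So whp there are at least $\sqrt n$ tips.

The functions $(r-\operatorname{dist}(i,\cdot))_+$ of different tips are orthogonal for both $\mathcal E_G$ and $\|\cdot\|_D$. Each has Rayleigh quotient at most $3/r^2$. The min–max principle completes the proof. ∎

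## Appendix D. Stochastic Blockmodel

Join the roots $o$ and $o'$ of two trees $\mathbb T$ and $\mathbb T'$ by an edge $e$. Let $Y_t$ and $Y'_t$ be simple random walks on the joined tree, started at $o$ and $o'$. Given the trees, put
$$\chi_T=\frac1T\sum_{t<T}\big[\mathbb P(Y_t'\in\mathbb T')-\mathbb P(Y_t\in\mathbb T')\big].$$

**Lemma D.1.** *Assume (B1), and let the trees be independent copies of $\mathrm{GW}(F_a)$ and $\mathrm{GW}(F_b)$. Then $\chi(F_a,F_b)\ge c$, and $\mathbb E\chi_T\to\chi(F_a,F_b)$ as $T\to\infty$, uniformly in $a$, $b$ and $n$.*

*Proof.* The tree $\mathrm{GW}(F_a)$ is the branching process of a one-block model that satisfies (A1). By Lemma A.2, it survives with probability at least $c$, and its finite outcomes have uniformly exponential tails.

Given survival, the nodes with infinitely many descendants form a Galton–Watson tree, the *backbone*. Its offspring number $Z\ge1$ satisfies $\mathbb P(Z\ge2)\ge c$. The unit flow that splits equally on the backbone has expected energy $\sum_{t\ge1}(\mathbb EZ^{-1})^t\le C$. By Thomson's principle, $\mathbb E[R\mid\text{survival}]\le C$. This proves $\chi\ge c$.

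Let $R_r$ be the resistance from the root to generation $r$ of the backbone, and let $\iota$ be the unit current. The sums of $\iota^2$ over generations $1,\ldots,r$ are nonincreasing and add up to $R_r$. So the last is at most $R_r/r$. Continuing $\iota$ through the independent subtrees beyond generation $r$ gives
$$\mathbb E[R-R_r\mid\text{survival}]\le C/r.\tag{D.1}$$
For a finite tree, set $R_r=R=\infty$.

Let $\nabla$ be the gradient on the joined tree, with $e$ oriented toward $\mathbb T'$. Then $\nabla\mathbf 1_{\mathbb T'}=\mathbf 1_e$ and $\nabla P=(I-\nabla D^{-1}\nabla^*)\nabla$. Hence
$$\chi_T=\langle\mathbf 1_e,\Gamma\mathbf 1_e\rangle,\qquad\Gamma=\frac1T\sum_{t<T}(I-\nabla D^{-1}\nabla^*)^t .$$
We have $0\preceq\Gamma\preceq I$, and $\Gamma$ is the identity on $\ker\nabla^*$. For finitely supported $\phi$, $\langle\nabla\phi,\Gamma\nabla\phi\rangle\le2\|\phi\|_D^2/T$. The squared norm of the projection of $\mathbf 1_e$ onto $\ker\nabla^*$ is
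$$\chi_\infty=\inf_\phi\|\mathbf 1_e-\nabla\phi\|^2=\frac1{1+R+R'} .$$
Therefore, for every finitely supported $\phi$,
$$0\le\chi_T-\chi_\infty\le2\big(\|\mathbf 1_e-\nabla\phi\|^2-\chi_\infty\big)+4\|\phi\|_D^2/T.$$

Choose the best $\phi$ that vanishes on generation $r$ of both backbones and on all descendants of those nodes. It can be taken with $|\phi|\le1$, and $\|\mathbf 1_e-\nabla\phi\|^2=1/(1+R_r+R_r')$. By (D.1), the first term has mean at most $C/r$.

The function $\phi$ is supported on the first $r$ generations and on finite subtrees attached to them. By tightness, $\|\phi\|_D$ is uniformly bounded in probability for fixed $r$. Since $\chi_T-\chi_\infty\le1$, we may let $T\to\infty$ and then $r\to\infty$. ∎

*Proof of Theorem 3.1.* Choose $T$ as in Theorem 2.2. We apply Lemma C.1 to the space $\mathcal H$ of functions constant on blocks, with
$$\mathcal E^\circ(f)=\sum_{a<b}N^*_{ab}(f_a-f_b)^2,\qquad\|f\|_\circ^2=\sum_av_a^*f_a^2 .$$
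For $i\in a$ and $j\in b$ we have $\mathscr W_{ij}=N_{ab}(d_i/v_a)(d_j/v_b)$. So the range of $\mathscr P$, and hence $\mathcal S$, lies in $\mathcal H$. Let $\mathbb T_a$ be $\mathbb T_i$ with $i$ drawn from block $a$ with probability $d_i/v_a$.

**Step 1: coupling.** Consider an exploration from the root that visits at most $T$ nodes, each adjacent to an earlier one, and sees only their numbers of children. In $\mathbb T_a$, reveal the block of a node only when it is visited. By (B2), the sum of the distances $\rho$ along the revealed edges has mean at most $T\eta$. Mixed Poisson laws differ in total variation by at most the distance $\rho$ between their mixing laws.

So the explorations of $\mathbb T_a$ and $\mathrm{GW}(F_a)$ can be coupled with failure probability at most $T^2\eta$. Those of $\mathrm{GW}(F_a)$ and $\mathrm{GW}(F_b)$ can be coupled with failure probability at most $T\rho(F_a,F_b)$.

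By Lemma A.2, such an exploration decides extinction up to an error $o(1)$. With (B2), this gives $\sum_{i\in a}m_i=(1+o(1))v_a^*$. Let $\chi_{ab}$ be the mean of $\chi_T$ for independent trees $\mathbb T_a$ and $\mathbb T_b$. It is symmetric in $a$ and $b$. By Lemma D.1, $\chi_{ab}=(1+o(1))\chi(F_a,F_b)\ge c$. Hence
$$\mathcal E'(f):=\sum_{a<b}N_{ab}\chi_{ab}(f_a-f_b)^2=(1+o(1))\,\mathcal E^\circ(f),$$
and both forms are comparable with $\mathcal E$ on $\mathcal H$. With (1.1) and Lemma A.4(d), this proves (C.1).

Attach an extra edge to the root of $\mathbb T_b$. Run a walk from the root, and restart it there whenever it takes the extra edge. Let $\nu_b$ be the law of the set $\omega\subset\{1,\ldots,T\}$ of restart times, and put $\bar\nu_a=\sum_bp_{ab}\nu_b$. The couplings and (B2) give
$$\sum_bp_{ab}\|\nu_b-\bar\nu_a\|_1^2\le CT^2\eta .$$
For $f\in\mathcal H$ put $r_a(f)=\sum_bp_{ab}|f_b-f_a|\,\|\nu_b-\bar\nu_a\|_1$. By Cauchy–Schwarz,
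$$\|r(f)\|_d^2\le CT^2\eta\,\mathcal E(f).\tag{D.2}$$

**Step 2: the main term.** Let $f,g\in\mathcal H$, and evaluate $g$ at tree nodes through their blocks. Write the increment of $f$ in (2.2) as a sum over steps, and use the edge construction from Lemma A.4. With $\mathbb T=\mathbb T_a$ and $\mathbb T'=\mathbb T_b$,
$$\mathcal A_T(f,g)=\frac1{2T}\sum_{t<T}\sum_{a,b}N_{ab}(f_b-f_a)\,\mathbb E[g(Y_t')-g(Y_t)].$$
Substitute
$$g=g_a+(g_b-g_a)\mathbf 1_{\mathbb T'}+(g-g_a)\mathbf 1_{\mathbb T}+(g-g_b)\mathbf 1_{\mathbb T'} .$$
The first two terms contribute $\mathcal E'(f,g)$. The last two contribute equally, by symmetry.

The motion of a walk inside $\mathbb T$ depends on $\mathbb T'$ only through the lengths of its stays in $\mathbb T'$. These are encoded by $\omega\sim\nu_b$. Put $\tilde g=(g-g_a)\mathbf 1_{\mathbb T}$ and
$$\Xi_a(\omega)=\frac1T\sum_{t<T}\mathbb E[\tilde g(Y'_t)-\tilde g(Y_t)\mid\omega].$$
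This function does not depend on $b$, and
$$\mathcal A_T(f,g)-\mathcal E'(f,g)=\sum_av_a\sum_bp_{ab}(f_b-f_a)\int\Xi_a\,d\nu_b.\tag{D.3}$$

**Step 3: the remainder.** By the edge construction and Lemma A.4(d), for $t<T$,
$$\sum_{a,b}N_{ab}\,\mathbb E\big[(g(Y_t)-g_a)^2+(g(Y'_t)-g_a)^2\big]\le CT\mathcal E(g).$$
Hence $\sum_av_a(\int\Xi_a\,d\bar\nu_a)^2\le CT\mathcal E(g)$. Splitting a walk at the start of its last stay in $\mathbb T$ gives, for every $\omega$,
$$|\Xi_a(\omega)|\le2\sum_{t<T}\mathbb E\big[|g(Y_t)-g_a|\,;\ Y_0,\ldots,Y_t\in\mathbb T\big].$$
Hence $\sum_av_a\sup_\omega\Xi_a(\omega)^2\le CT^3\mathcal E(g)$.

In (D.3), write $\nu_b=\bar\nu_a+(\nu_b-\bar\nu_a)$. Cauchy–Schwarz and (D.2) give
$$|\mathcal A_T(f,g)-\mathcal E'(f,g)|\le C\Big(\sqrt T\,\|f-\mathscr Pf\|_d+\sqrt{T^5\eta\,\mathcal E(f)}\Big)\sqrt{\mathcal E(g)}.\tag{D.4}$$

**Step 4: slow functions.** Let $f$ be slow for $\mathcal E^\circ$, and put $\gamma'=(\bar\gamma/T)^{1/2}$. Split $f=f'+h$, where $f'$ is the spectral projection of $f$ onto $[0,\gamma']$ for $\mathcal E'$ relative to $\|\cdot\|_d$. Then $\|h\|_d^2\le\mathcal E'(h)/\gamma'$, and
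$$\mathcal E'(h)=\mathcal E'(f,h)\le\sqrt{\bar\gamma\,\mathcal E^\circ(f)}\,\|h\|_\circ+o(1)\sqrt{\mathcal E(f)\mathcal E(h)}.$$
Since $\bar\gamma=o(\gamma')$, it follows that $\mathcal E(h)=o(\mathcal E(f))$.

The number $\chi_{ab}$ is the integral against $\nu_b$ of a function of $\omega$ that is bounded by one and does not depend on $b$. So, with $\bar\chi_a=\sum_bp_{ab}\chi_{ab}\ge c$,
$$\Big|\sum_bp_{ab}\chi_{ab}(f'_a-f'_b)-\bar\chi_a(f'-\mathscr Pf')_a\Big|\le r_a(f').$$
The first sum is the operator of $\mathcal E'$ applied to $f'$. Its squared norm is at most $\gamma'\mathcal E'(f)$. With (D.2),
$$T\|f'-\mathscr Pf'\|_d^2\le C(T\gamma'+T^3\eta)\,\mathcal E(f)=o(\mathcal E(f)).$$

Apply (D.4) to $f'$. The part $h$ contributes $o(1)\sqrt{\mathcal E(f)\mathcal E(g)}$ to each of $\mathcal A_T(f,g)$ and $\mathcal E'(f,g)$. This proves (C.2), and Lemma C.1 completes the proof. ∎

*Proof of Theorem 3.2.* Here $\mathcal S$ is exactly the space of functions constant on blocks. Let $Z$ be the block membership matrix on $\mathcal C$, and let $\mu$ have rows $\mu_a$. By Theorem 2.1,
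$$\|X_k-D^{1/2}Z\mu\|^2\le C\ell^2\gamma_k=o(1).$$
So the square matrix $(Z^{\mathsf T}DZ)^{1/2}\mu$ is nearly orthogonal. Lemma A.4(b) gives $(Z^{\mathsf T}DZ)_{aa}\le2v_a$. Thus $\|\mu_a-\mu_b\|^2\ge c/\max_av_a$ for $a\ne b$.

Let $\hat Y$ be the matrix of optimal centroids. Optimality and $D_i\ge1$ give
$$\|\hat Y-Z\mu\|_F^2\le4\|D^{-1/2}X_k-Z\mu\|_F^2\le Ck\ell^2\gamma_k .$$
Each misclustered node contributes at least $c/\max_av_a$ to the left side. This counting step is that of Rohe, Chatterjee and Yu (2011). ∎

*Assumption (A2) in the geometric example.* Tile the torus with cubes whose side is a small constant multiple of $h$. With high probability, each cube contains of order $nh^s$ points. Points in equal or adjacent cubes have $\mathscr W_{ij}$ of order $1/(nh^s)$, so the network is connected. The average of $(f_i-f_j)^2$ over two such cubes is at most $C\mathcal E(f)/(nh^s)$. Chaining over a bounded number of cubes gives $\kappa_{ij}\le C/(nh^s)$ whenever $\mathscr W_{ij}>0$. Now use (A.1).
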